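# Superpolynomial Memory and a Memory Hierarchy for Learning Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An automatic learner revises its hypothesis and its long-term memory by a function whose graph is recognised by a finite automaton. Jain, Luo and Stephan compared several bounds on this memory and asked whether the length $n$ of the longest datum seen, plus a constant, is always enough. We show that no polynomial in $n$ is enough. There is an automatic class of finite binary languages which has an automatic iterative learner, although every learner for it, even a non-recursive one, must carry $2^{\Omega(n^{1/3})}$ symbols between rounds. Furthermore, for every $d$ there is such a class for which $O(n^d)$ symbols suffice and $\Omega(n^d/(\log n)^{2d})$ are necessary. Thus the polynomial bounds form a strict hierarchy, and memory bounded by the hypothesis size is incomparable with memory bounded by the longest datum.

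*Key words:* Inductive Inference, Automatic Structures, Long-Term Memory

## 1. Introduction

This paper asks how much a learner of an automatic class has to remember. In Gold's model [9], the words of an unknown language arrive in arbitrary order, and the learner has to settle on a correct description of the language. An iterative learner [16] retains only its latest hypothesis. More generally, a learner may have a long-term memory of restricted size [8, 13].

Jain, Luo and Stephan [11] brought these notions into the setting of automatic structures [3, 12], where finite automata describe both the class and the update function of the learner. They showed that an automatic class has a recursive learner iff it satisfies Angluin's tell-tale condition [1], but that some such classes have no automatic learner. Their comparison of memory bounds [11, Theorems 17 and 18] involves constant memory, hypothesis-size memory, word-size memory and unrestricted memory. Here the word size $n$ is the length of the longest datum seen. The separation which they obtained is that word-size memory cannot always be replaced by hypothesis-size memory. They asked whether word-size memory can always replace unrestricted memory, or at least hypothesis-size memory [11, Open Problem 19(a),(b)].

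Word-size memory is sufficient when every datum recurs infinitely often [11, Theorem 28]. Hölzl, Jain, Schlicht, Seidel and Stephan [10] investigated other kinds of repetitive texts. Automatic learners for pattern languages were given in [5]. Case, Jain, Seah and Stephan [6] studied the power gained by adding tapes, stacks or queues to a word-size memory. Bounded memory has recently also been considered for language generation [14].

The counting argument of [11, Theorem 16] gives a class which needs much memory. In that class, however, information arrives too quickly for any automatic learner to record it. We construct classes in which the relevant information can be recorded at a constant rate, but accumulates to a very large amount. We obtain the following results over a binary alphabet.

- Some automatic class has an automatic iterative learner, but every learner for it needs hypothesis and memory of size $2^{\Omega(n^{1/3})}$ (Theorem 13).
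- For every $d\ge1$, some automatic class has an automatic iterative learner with hypotheses of size $O(n^d)$, but every learner for it needs size $\Omega(n^d/(\log n)^{2d})$ (Theorem 14).

The lower bounds apply to non-recursive learners and to explanatory, vacillatory, behaviourally correct and partial learning. They give an infinite hierarchy between word-size and unrestricted memory. In particular, both questions above have negative answers, even if the word size is replaced by any polynomial in it (Corollary 15). We know of no published superpolynomial lower bound, or hierarchy of this kind, for automatic classes which have an automatic learner. Two letters are necessary, since word-size memory suffices over a unary alphabet [11, Theorem 20].

Section 3 defines the classes, Section 4 gives their learner and Section 5 proves the lower bound. Section 6 derives the hierarchy. It also gives a variant of the classes for which the explanatory lower bounds hold for the long-term memory alone, with no restriction on the hypotheses (Theorem 17).

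## 2. Preliminaries

All alphabets are finite and all logarithms are to base 2. The symbol $\subset$ denotes proper inclusion and $\varepsilon$ denotes the empty word.

The *convolution* of several words is obtained by padding them on the right to equal length and reading them column by column. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. An indexing $\{L_\alpha:\alpha\in I\}$ is automatic if $I$ is regular and $\{(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ is automatic. An *automatic class* is a class with such an indexing.

**Fact 1 (Blumensath and Grädel [3], Khoussainov and Nerode [12]).** *Automatic relations are closed under first-order definitions.*

A *datum* is a word or the pause symbol $\Box$. For a sequence $\sigma$ of data, $\mathrm{cnt}(\sigma)$ is the set of words occurring in it. A *text* for $L$ is an infinite sequence with content $L$. The set of finite sequences with content included in $L$ is $\mathrm{seq}(L)$. For finite $\sigma$, let $\|\sigma\|$ be the greatest length of a word in $\sigma$, or $0$ if there is none.

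**Definition 2 (Based on [11]).** Fix a hypothesis space $\{H_\alpha:\alpha\in J\}$ with $J\subseteq\Gamma^*$ and a memory alphabet $\Delta$. A *configuration* is a pair $(\alpha,\mu)$ with hypothesis $\alpha\in J\cup\{?\}$ and memory $\mu\in\Delta^*$. Its *size* is $\max\{|\alpha|,|\mu|\}$, where $|?|=0$.

A *learner* $\mathbf Q$ is any function which maps a configuration and a datum to a configuration. We write $\mathbf Q(\sigma)$ for the configuration reached from $(?,\varepsilon)$ on $\sigma$. The learner is *iterative* if its memory is always empty. It is *automatic* if both the function and the hypothesis space are automatic.

**Definition 3 (See [11]).** A learner learns a class $\mathcal L$ under one of the following criteria if, on every text for every $L\in\mathcal L$, its hypotheses behave as stated.

(a) **Ex**: they converge to an index for $L$.

(b) **BC**: all but finitely many are indices for $L$.

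(c) **FEx**: condition (b) holds and only finitely many different hypotheses occur.

(d) **Part**: exactly one index occurs infinitely often, and it is an index for $L$.

Under each criterion, two sequences of hypotheses with a common tail cannot be successful for two different languages.

**Definition 4.** Let $f$ be a non-decreasing function from the natural numbers to the non-negative reals. A learner $\mathbf Q$ is *$f$-bounded* if $\mathbf Q(\sigma)$ has size at most $f(\|\sigma\|)$ for all $\sigma$. It is *$f$-bounded on $\mathcal L$* if this holds for all $\sigma\in\mathrm{seq}(L)$ with $L\in\mathcal L$.

For a criterion **LC**, the collection **AutoLC** consists of the classes **LC**-learnt by automatic learners. The following collections impose a further condition on the learner, where $c$ is some constant.

(a) $\mathbf{AutoLC}[f]$: it is $(cf+c)$-bounded.

(b) **AutoWordLC**: it is $(n+c)$-bounded.

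(c) **AutoIndexLC**: every configuration $(\alpha,\mu)$ which it reaches satisfies $|\mu|\le|\alpha|+c$.

(d) **AutoItLC**: it is iterative.

Parts (b)–(d) agree with [11, Definitions 13 and 14]. In particular, the word-size bound applies to the hypothesis as well as to the memory. Our upper bounds will hold on all input sequences, whereas our lower bounds assume boundedness only on the class.

## 3. Classes with Tags

We first work over the nine-letter alphabet
$$\Sigma=\{0,1\}\cup\{\mathsf l,\mathsf r\}\cup\{a,b,\bar a,\bar b\}\cup\{\star\}.$$
The members of the third group are the *tag letters*. Two words have the same *shape* if they have equal length and, at each position, their letters belong to the same group.

**Definition 5.** A *block* is a word in $\{\mathsf l,\mathsf r\}\{0,1\}^*$. Its first letter is its *direction* and the rest is its *label*. A *path* is a concatenation of blocks.

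For paths $u,v$ of the same shape, write $u\succ v$ if their directions differ in some block and, in the first such block, one of the following holds:

- $u$ has direction $\mathsf l$ and the two labels are equal;
- $u$ has direction $\mathsf r$ and the two labels are different.

This relation is asymmetric: $u\succ v$ excludes $v\succ u$. The learner will use only that $\succ$ is automatic and asymmetric. Its particular form is needed for the lower bound.

**Definition 6.** Let $R\subseteq\{a,b\}^*$ be an infinite regular set. A *tag* is obtained from a word of $R$ by putting a bar on exactly one letter. The number of tags of length $t$ is therefore
$$N(t)=t\cdot\operatorname{card}(R\cap\{a,b\}^t).$$
A *point* is a word $x=c_1u_1c_2u_2\ldots c_tu_t$, where $\mathrm{tag}(x)=c_1\ldots c_t$ is a tag and each $u_i$ is a path. We call $x[i]=u_i$ the $i$-th *slot* of $x$. Let $X$ be the set of points. For $y\in X$, define two sets.

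- $U(y)$ consists of the points $x$ of the same shape as $y$ such that $\mathrm{tag}(x)\ne\mathrm{tag}(y)$ and $y[i]\succ x[i]$ for every $i$.
- $V(y)$ consists of the points obtained from $y$ by replacing the labels of its blocks of direction $\mathsf l$ by arbitrary labels of the same lengths.

The class $\mathcal L_R$ consists of the languages
$$L_{y,0}=\{y\star\}\cup U(y),\qquad L_{y,1}=\{y\star\}\cup U(y)\cup V(y)\qquad(y\in X).$$
We call $y\star$ the *signal* of $y$.

The signal reveals $y$. It then remains to decide whether the tag of $y$ occurs in the text, and all its occurrences may precede the signal.

**Proposition 7.** *$\mathcal L_R$ is an automatic class of finite languages. Furthermore:*

(a) *every point of $L_{y,e}$ whose tag differs from $\mathrm{tag}(y)$ belongs to $U(y)$;*

(b) *$y\in L_{y,1}$, whereas no point of $L_{y,0}$ has the tag of $y$.*

**Proof.** The set $X$ is regular: an automaton checks the format, runs an automaton for $R$ on the tag letters with their bars removed, and checks that exactly one bar occurs. In two points of the same shape, corresponding tag letters, slots and blocks occupy the same positions. Hence an automaton can compare their tags, test $\succ$ in each slot and test membership in $V(y)$. Thus the indexing is automatic.

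All points of $L_{y,e}$ have length $|y|$, so the languages are finite. Parts (a) and (b) hold because $y\in V(y)$, all members of $V(y)$ have the tag of $y$, and no member of $U(y)$ has it. ∎

## 4. Automatic Iterative Learning of the Classes

The learner keeps a table of tags. An automatic function cannot move a whole tag to a distant position, so tags are entered and looked up at a rate of one letter per round.

A *table* is a word consisting of zero or more *records*, followed by a symbol $\dagger$ and a *scratch word* of tag letters. A record is a separator followed by *cells*. Each cell is a single symbol with three components: a *key letter* in $\{a,b\}$, a *flag* in $\{0,1\}$, and a *work letter*, which is a tag letter or blank. The set of tables is regular.

The key letters of a record form its *key*. The record *lists* every word obtained from its key by putting a bar at one position with flag 1. It *matches* if each of its work letters equals the corresponding key letter, apart from a possible bar. We use three operations and one test.

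- *Clear* makes all work letters blank and deletes the scratch word.
- *Write $c$* puts the tag letter $c$ into the first blank work position of every record which has one. It also appends $c$ to the scratch word.
- *Store* sets the flag to 1 in those cells of matching records whose work letter has a bar. If no record matches, it instead turns $\dagger$ into a separator, turns each scratch letter into a cell, and appends a new $\dagger$. The key letter of such a cell is the scratch letter without its bar, and its flag is 1 iff there was a bar. In both cases the operation ends by clearing the table.
- *Found* holds iff some matching record has a cell with flag 1 whose work letter has a bar.

Call a table *$t$-proper* if its keys are distinct members of $R\cap\{a,b\}^t$.

**Proposition 8.** (a) *The three operations are automatic and the test is regular.*

(b) *Suppose a $t$-proper table is cleared and the letters of a tag $w$ of length $t$ are then written in order. Then "found" holds iff $w$ is listed. Storing yields a cleared $t$-proper table which lists exactly $w$ and the previously listed tags.*

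(c) *A $t$-proper table with at most $t$ scratch letters has length at most $2N(t)+t+1$.*

**Proof.** (a) No operation shifts symbols. Each changes symbols in place and either shortens the word at its end or appends at most one symbol. An automaton reading input and output together can guess at each separator whether the record matches, verify this within the record, and remember whether any record has matched. It can also remember whether it has met a blank work letter in the current record. This suffices to check all the operations and the test.

(b) After the writing, the scratch word and the work letters of every record spell $w$. So a record matches iff its key is $w$ without the bar. Both assertions follow.

(c) There are at most $N(t)/t$ records, each of length $t+1$. ∎

The learner needs $t$ points with the same tag, counted with repetitions, to enter that tag. It keeps one slot from each of them. These slots tell it whether to abandon the entry when a different tag arrives. This use of a single candidate is in the spirit of the folklore elimination procedure for finding a source in a tournament and of the majority algorithm of Boyer and Moore [4].

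**Theorem 9.** *$\mathcal L_R$ is **Ex**-learnt by an automatic iterative learner whose hypothesis space contains only languages of $\mathcal L_R$. This learner is $f$-bounded for*
$$f(n)=2\max_{t\le n}N(t)+n+1.$$

**Proof.** An index is the convolution of a tuple $(\mathit{mode},g,j,D)$. The mode is one of *collect*, *search*, *no* and *yes*. The component $g$ is a point, say with $t$ slots, and $D$ is a table. The counter $j$ satisfies $0\le j<t$ and is coded by marking the first $j$ tag positions of $g$ on a separate track. The index denotes $L_{g,1}$ in mode *yes* and $L_{g,0}$ otherwise. This is an automatic indexing of $\mathcal L_R$.

The learner $\mathbf P$ keeps the hypothesis ? until a point or a signal arrives. If this is a signal $y\star$, it moves to $(\mathit{no},y,0,\dagger)$. If it is a point $x$, it applies Rule 1 below to $(\mathit{collect},x,0,\dagger)$.

From then on, every datum which is neither a point of the shape of $g$ nor the signal of such a point is treated as $\Box$. The rules are as follows.

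1. In mode *collect*, on a point $x$, perform these two steps in order.
   - *Restart.* If $j=0$, or if $\mathrm{tag}(x)\ne\mathrm{tag}(g)$ and $x[i]\succ g[i]$ for all $1\le i\le j$, then set $g=x$ and $j=0$ and clear $D$.
   - *Advance.* If now $\mathrm{tag}(x)=\mathrm{tag}(g)$, increase $j$ by one, replace $g[j]$ by $x[j]$, and write the $j$-th letter of $\mathrm{tag}(g)$ to $D$. If $j$ has reached $t$, store and set $j=0$.
2. In mode *collect*, on a signal $y\star$, enter mode *yes* if $\mathrm{tag}(y)=\mathrm{tag}(g)$, and mode *search* otherwise. Then set $g=y$ and $j=0$ and clear $D$.
3. In mode *search* or *no*, on a point with the tag of $g$, enter mode *yes*.
4. In mode *search*, on any other datum, including $\Box$, increase $j$ by one and write the $j$-th letter of $\mathrm{tag}(g)$ to $D$. If $j$ has reached $t$, set $j=0$ and enter mode *yes* or *no* according to whether "found" holds.
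5. In all other cases, keep the hypothesis.

All comparisons and replacements between points concern equal positions. The letter passed to the table has only four possible values. Hence $\mathbf P$ is automatic by Proposition 8(a) and Fact 1.

On any input sequence the shape of $g$ never changes, and $D$ remains $t$-proper with at most $t$ scratch letters. The length of a convolution is that of its longest component. As $t\le|g|$ and $|g|$ is at most the length of a datum seen, Proposition 8(c) gives the stated bound.

Now fix a text for $L_{y,e}$. Its points all have the shape of $y$, and its only signal is $y\star$. After each round which ends in mode *collect*, the following invariants hold.

(I) The tag of $g$ and all tags listed in $D$ are tags of points already seen.

(II) For each $1\le i\le j$, some point $x$ already seen has $\mathrm{tag}(x)=\mathrm{tag}(g)$ and $x[i]=g[i]$.

(III) $D$ results from a cleared $t$-proper table by writing the first $j$ letters of $\mathrm{tag}(g)$.

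(IV) If the point $y$ has been seen, then either $D$ lists $\mathrm{tag}(y)$, or $\mathrm{tag}(g)=\mathrm{tag}(y)$ and $g[i]=y[i]$ for some $1\le i\le j$.

Invariants (I)–(III) follow by induction from Rule 1 and Proposition 8(b).

For (IV), consider a round in which $y$ arrives. Suppose $j>0$ and $\mathrm{tag}(g)\ne\mathrm{tag}(y)$. The points given by (II) then belong to $U(y)$, by Proposition 7(a). Thus $y[i]\succ g[i]$ for all $1\le i\le j$, and the learner restarts. It also restarts if $j=0$. So in every case it advances on $y$, and (IV) holds after this round.

Listed tags are never removed. It remains to consider a later point $x$ which arrives while the second alternative of (IV) holds with slot $i$. If $x$ has the tag of $y$, the learner advances without a restart. This preserves slot $i$ and either keeps $i\le j$ or stores the tag. If $x$ has another tag, then $x\in U(y)$ and so $g[i]=y[i]\succ x[i]$. By asymmetry, $x[i]\succ g[i]$ fails, and the hypothesis is unchanged. This proves (IV).

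After the first signal, $g=y$ forever, and within $t$ further rounds the mode is *yes* or *no*. If $e=0$, no point has the tag of $y$. By (I) and Proposition 8(b), the learner reaches mode *no* and keeps that hypothesis.

If $e=1$, the point $y$ occurs in the text. If it occurs before the first signal, then (IV) and Rules 2–4 lead to mode *yes*. If it occurs afterwards, Rule 3 leads to mode *yes*, unless that mode has already been reached. A hypothesis in mode *yes* never changes. Thus $\mathbf P$ converges to an index for $L_{y,e}$. ∎

## 5. Lower Bounds for Arbitrary Learners

We first show that a machine with few states confuses a presentation of a whole set with a presentation of a small subset. The statement and its counting proof are close to the deterministic streaming lower bounds of Chakrabarti and Kale [7] for distinct elements and of Stoeckl [15] for missing items. We prove the form needed here. Transition functions are extended to finite sequences in the usual way.

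**Proposition 10.** *Let $m$ be a natural number, $S$ a set with at most $2^m$ elements and $V$ a non-empty finite set. Let $\delta:S\times V\to S$ and $p\in S$. There are finite sequences $\rho,\varphi$ over $V$ such that*
$$\delta(p,\rho)=\delta(p,\varphi),\qquad \mathrm{cnt}(\varphi)=V,\qquad \operatorname{card}\mathrm{cnt}(\rho)\le(2m+1)(1+\log\operatorname{card}V).$$

**Proof.** Put $h=2m+1$. Starting with empty sequences, we extend $\rho$ and $\varphi$ in phases, always keeping $\delta(p,\rho)=\delta(p,\varphi)$.

At the start of a phase, let $W=V-\mathrm{cnt}(\varphi)$ and $w=\operatorname{card}W$. Stop if $w=0$. For $s,s'\in S$, let $W(s,s')$ be the union of the contents of all sequences in $W^h$ which lead from $s$ to $s'$. Call $(s,s')$ *narrow* if $W(s,s')$ has at most $w/2$ elements.

The number of sequences in $W^h$ which lead from $s$ to $s'$ for some narrow pair $(s,s')$ is at most
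$$2^{2m}(w/2)^h=w^h/2.$$
So we can fix $\beta\in W^h$ such that $(s,\delta(s,\beta))$ is not narrow for any $s\in S$.

Repeat the following step as long as at most $w/2$ elements of $W$ occur in $\varphi$. Let $s$ be the current common state. By the choice of $\beta$, some $\beta'\in W^h$ satisfies $\delta(s,\beta')=\delta(s,\beta)$ and contains an element not yet in $\varphi$. Append $\beta$ to $\rho$ and $\beta'$ to $\varphi$.

Each step enlarges $\mathrm{cnt}(\varphi)$, so the phase ends. Fewer than $w/2$ elements are then missing from $\varphi$. Hence there are at most $1+\log\operatorname{card}V$ phases. Each adds at most $h$ elements to $\mathrm{cnt}(\rho)$, since it appends only copies of one sequence $\beta$. ∎

The next proposition applies this to many tags in succession. The tags are placed at the leaves of a binary tree whose inner nodes carry random labels. The data reveal the label of a node only after its left subtree has been presented. Therefore the small subsets used in that subtree are likely to avoid the label.

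**Proposition 11.** *Suppose $N(t)\ge2^{20}$ and put $k=\lfloor\log N(t)\rfloor$. There is a set $Y$ of points, all of one length between $t$ and $6tk^2$, with the following property. Whenever $\operatorname{card}S\le2^{2^k-2}$, $\delta:S\times Y\to S$ and $p\in S$, there are $y\in Y$ and finite sequences $\sigma_0,\sigma_1$ over $Y$ such that*
$$\delta(p,\sigma_0)=\delta(p,\sigma_1),\qquad \mathrm{cnt}(\sigma_0)\subseteq U(y),\qquad V(y)\subseteq\mathrm{cnt}(\sigma_1)\subseteq U(y)\cup V(y).$$

**Proof.** Let $Y$ consist of the points with $t$ slots in which every slot has $k$ blocks and every label has length $5k$. These points have a common shape and length $t(5k^2+k+1)\le6tk^2$. Note that $t\le N(t)<2^{k+1}$.

Every set $V=V(y)$ with $y\in Y$ is a subset of $Y$ with at most $2^{5tk^2}$ elements. For each such set $V$ and each $s\in S$, fix sequences $\rho(s,V)$ and $\varphi(s,V)$ as in Proposition 10, with starting state $s$ and $m=2^k-2$. These choices depend only on $s$ and the set $V$, not on the point $y$ used to describe it. The content of $\rho(s,V)$ has at most
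$$(2m+1)(5tk^2+1)\le 12tk^22^k=:H$$
elements.

*The tree.* The *leaves* are the words in $\{\mathsf l,\mathsf r\}^k$, ordered lexicographically with $\mathsf l<\mathsf r$. The *inner nodes* are the shorter words over $\{\mathsf l,\mathsf r\}$. Since $2^k\le N(t)$, we can assign distinct tags of length $t$ to the leaves.

A *labelling* $z$ assigns a word $z(v)\in\{0,1\}^{5k}$ to every inner node $v$. For a leaf $i=i_1\ldots i_k$, let $y_i(z)\in Y$ be the point which has the tag of $i$ and has in every slot the path
$$i_1\,z(\varepsilon)\ \ i_2\,z(i_1)\ \ \ldots\ \ i_k\,z(i_1\ldots i_{k-1}).$$
Put $V_i(z)=V(y_i(z))$. The labels of blocks of direction $\mathsf l$ vary freely in this set. Hence $V_i(z)$ depends only on those labels $z(v)$ for which $v\mathsf r$ is a prefix of $i$.

For a set $E$ of leaves, construct a sequence $\sigma(E,z)$ as follows. Begin with the empty sequence and go through the leaves $i\in E$ in increasing order. If the sequence constructed so far leads from $p$ to $s$, append $\rho(s,V_i(z))$. Call this part the *segment of $i$*.

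Call $(E,z)$ *good* if the following holds for every inner node $v$: no point in the segment of a leaf extending $v\mathsf l$ has the label $z(v)$ in block $|v|+1$ of any slot.

*Many pairs are good.* Fix $E$ and choose the labels of $z$ independently and uniformly. Consider an inner node $v$. Every leaf extending $v\mathsf r$ comes after all leaves extending $v\mathsf l$. By induction along the order of the leaves, the segments of the leaves extending $v\mathsf l$ are therefore determined by the labels other than $z(v)$.

Fix these other labels. There are at most $2^{k-|v|-1}$ such segments, each containing at most $H$ different points with $t$ slots. So the condition at $v$ excludes at most $2^{k-|v|-1}Ht$ of the $2^{5k}$ values of $z(v)$. Summing over all inner nodes, the probability that $(E,z)$ is not good is at most
$$\frac{k\,2^{k-1}Ht}{2^{5k}}=\frac{6k^3t^2}{2^{3k}}<\frac{24k^3}{2^k}<\frac12,$$
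where the last step uses $k\ge20$.

There are $2^{2^k}$ sets $E$. By averaging, we can fix a labelling $z$ for which at least $2^{2^k-1}$ of the pairs $(E,z)$ are good. This exceeds $\operatorname{card}S$. Hence there are different sets $E_0,E_1$, both good with $z$, such that
$$\delta(p,\sigma(E_0,z))=\delta(p,\sigma(E_1,z)).$$
After exchanging their names if necessary, choose $i\in E_1-E_0$ and put $y=y_i(z)$.

*The other segments lie in $U(y)$.* Let $x$ occur in the segment of a leaf $j\ne i$ in either of these two sequences. Its tag differs from that of $y$. Let $v$ be the longest common prefix of $i$ and $j$. In every slot, the directions of $x$ and $y$ first differ in block $|v|+1$, where $y$ has the label $z(v)$.

- Suppose $i$ extends $v\mathsf l$. Then $x$ has direction $\mathsf r$ in this block, and its label is $z(v)$ because $x\in V_j(z)$. The first case of Definition 5 applies.
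- Suppose $i$ extends $v\mathsf r$. Then $j$ extends $v\mathsf l$, and the label of $x$ differs from $z(v)$ by goodness. The second case of Definition 5 applies.

Thus $x\in U(y)$.

Let $\sigma_0=\sigma(E_0,z)$. As $i\notin E_0$, its content is included in $U(y)$. Obtain $\sigma_1$ from $\sigma(E_1,z)$ by replacing the segment $\rho(s,V(y))$ of $i$ by $\varphi(s,V(y))$. This leaves the state at the end of the segment unchanged, and hence also the final state. The new segment has content $V(y)$ and all other segments lie in $U(y)$. So $\sigma_0$ and $\sigma_1$ are as required. ∎

Taking configurations as states now gives the lower bound. As in [11, Theorem 16], two confused sequences are completed to texts for different languages.

**Theorem 12.** *Suppose $\mathbf Q$ learns $\mathcal L_R$ under **Ex**, **FEx**, **BC** or **Part** and is $f$-bounded on $\mathcal L_R$. The learner need not be recursive. Then there is $c>0$ such that, whenever $N(t)\ge2^{20}$,*
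$$f\bigl(6t\lfloor\log N(t)\rfloor^2\bigr)+1\ \ge\ c\,N(t).\tag{1}$$

**Proof.** Take $k$ and $Y$ from Proposition 11 and put $n=6tk^2$. Let $S$ consist of all configurations of size at most $f(n)$ and an additional state $\bot$. Then $\operatorname{card}S\le2^{C(f(n)+1)}$, where $C$ depends only on the alphabets of $\mathbf Q$. On data from $Y$, let $\delta$ follow $\mathbf Q$, except that it moves to $\bot$ when the size would exceed $f(n)$, and stays there.

Assume $\operatorname{card}S\le2^{2^k-2}$. Apply Proposition 11 with $p=(?,\varepsilon)$ to obtain $y,\sigma_0,\sigma_1$. Every prefix of $\sigma_0$ belongs to $\mathrm{seq}(L_{y,0})$, so the run on $\sigma_0$ avoids $\bot$. The run on $\sigma_1$ ends in the same state and therefore also avoids $\bot$. Thus $\mathbf Q(\sigma_0)=\mathbf Q(\sigma_1)$.

Let $T$ be a text for $L_{y,0}$. Then $\sigma_0T$ is a text for $L_{y,0}$ and $\sigma_1T$ is a text for $L_{y,1}$. These languages differ, but the two sequences of hypotheses have a common tail. This is a contradiction.

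Hence $C(f(n)+1)>2^k-2\ge N(t)/4$, which gives (1). ∎

## 6. The Memory Hierarchy

To pass to a binary alphabet, replace the nine letters of $\Sigma$ by distinct words of length four, and repeat every symbol of an index four times. Positions in convolutions remain aligned. So the coded class and the learner of Theorem 9 remain automatic, where words which are not codes are treated as $\Box$. The hypotheses of this learner have length at most
$$8\max_{t\le n/4}N(t)+n+4.\tag{2}$$
Conversely, a learner for the coded class which is $f$-bounded on it gives a learner for $\mathcal L_R$ with the bound $n\mapsto f(4n)$. By Theorem 12, there is then $c>0$ such that
$$f\bigl(24t\lfloor\log N(t)\rfloor^2\bigr)+1\ge c\,N(t)\quad\text{whenever }N(t)\ge2^{20}.\tag{3}$$

The main result follows by allowing all keys.

**Theorem 13.** *There is an automatic class $\mathcal L$ of finite subsets of $\{0,1\}^*$ such that*

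(a) *$\mathcal L$ is **Ex**-learnt by an automatic iterative learner with hypotheses of length $O(2^n)$;*

(b) *if any learner learns $\mathcal L$ under **Ex**, **FEx**, **BC** or **Part** and is $f$-bounded on $\mathcal L$, then*
$$f(n)\ge2^{n^{1/3}/5}\quad\text{for all sufficiently large }n.$$

**Proof.** Take the coded class for $R=\{a,b\}^*$, so that $N(t)=t2^t$. Part (a) follows from (2).

Since $\log N(t)\le2t$, inequality (3) gives $f(96t^3)+1\ge c2^t$ for all large $t$. Choose $t=\lfloor(n/96)^{1/3}\rfloor$. Part (b) follows because $f$ is non-decreasing and $96^{1/3}<5$. ∎

No lower bound for arbitrary learners of a learnable binary automatic class can exceed $O(2^n)$. Indeed, a learner can store the characteristic string of all words seen and apply the recursive learner of [11, Theorem 9], which depends only on this set. It can withhold hypotheses longer than $n$ plus a suitable constant; see the discussion after Definition 3.1 in [6].

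Restricting the keys gives nearly matching bounds at every polynomial level.

**Theorem 14.** *For every integer $d\ge1$ there is an automatic class $\mathcal L_d$ of finite subsets of $\{0,1\}^*$ such that*

(a) *$\mathcal L_d$ is **Ex**-learnt by an automatic iterative learner with hypotheses of length $O(n^d)$;*

(b) *if any learner learns $\mathcal L_d$ under **Ex**, **FEx**, **BC** or **Part** and is $f$-bounded on $\mathcal L_d$, then $f(n)=\Omega(n^d/(\log n)^{2d})$.*

**Proof.** Let $R$ consist of the words with exactly $d-1$ occurrences of $b$, and take the coded class. Then $N(t)=t\binom{t}{d-1}=\Theta(t^d)$ and $N(t)\le t^d$. Part (a) follows from (2).

For large $n$, put $t=\lfloor n/(24d^2(\log n)^2)\rfloor$. Then $24t\lfloor\log N(t)\rfloor^2\le n$, and part (b) follows from (3). ∎

**Corollary 15.** *Let **LC** be one of **Ex**, **FEx**, **BC** and **Part**.*

(a) *The following inclusions are proper, and each separation is witnessed by an automatic class in **AutoItEx**:*
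$$\mathbf{AutoLC}[n]\subset\mathbf{AutoLC}[n^2]\subset\mathbf{AutoLC}[n^3]\subset\cdots\subset\bigcup_{d\ge1}\mathbf{AutoLC}[n^d]\subset\mathbf{AutoLC}[2^n].$$

(b) $\mathbf{AutoWordLC}\subset\mathbf{AutoLC}$.

(c) *The collection **AutoWordEx** is incomparable with both **AutoItEx** and **AutoIndexEx**.*

**Proof.** An **Ex**-learner satisfies all four criteria. For $d\ge2$, the class $\mathcal L_d$ belongs to $\mathbf{AutoLC}[n^d]$ but not to $\mathbf{AutoLC}[n^{d-1}]$. Theorem 13 gives the last separation in (a).

Since $\mathbf{AutoWordLC}\subseteq\mathbf{AutoLC}[n]$, part (b) follows, and so does $\mathbf{AutoItEx}\not\subseteq\mathbf{AutoWordEx}$. For (c), combine this with $\mathbf{AutoItEx}\subseteq\mathbf{AutoIndexEx}$ and the result $\mathbf{AutoWordEx}\not\subseteq\mathbf{AutoIndexEx}$ of [11, Theorem 18(c)]. ∎

**Remark 16.** The inclusion $\mathbf{AutoItEx}\subseteq\mathbf{AutoWordEx}$ is stated in [11, Theorem 18(a)] as a consequence of the definitions. The corresponding inclusion for **BC** is used in [11, Theorem 17(a)]. Both are immediate if the word-size bound applies only to $\mu$. However, [11, Definition 13(b)] also bounds $\alpha$, as does the later model of [6]. Under that definition, Theorem 13 shows that both inclusions fail.

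One may therefore ask whether the hierarchy depends on charging for the hypothesis. For explanatory learning it does not. Following the idea of [11, Theorem 18(c)], we add a language on which the learner must stop changing its hypothesis. Let $\mathcal K_R$ consist of $X$ and all languages
$$K_{y,e}=L_{y,e}\cup\{x\in X:|x|<|y|\}.$$
This class is automatic by Proposition 7 and Fact 1.

**Theorem 17.** (a) *$\mathcal K_R$ has an automatic **Ex**-learner which satisfies the size bound of Theorem 9.*

(b) *Suppose $f$ is non-decreasing and $\mathbf Q$ is any **Ex**-learner for $\mathcal K_R$ whose memory after $\sigma$ has length at most $f(\|\sigma\|)$ for all $\sigma\in\mathrm{seq}(X)$. Its hypotheses may have arbitrary length. Then there is $c>0$ such that (1) holds for all sufficiently large $t$ with $N(t)\ge2^{20}$.*

**Proof.** (a) Simulate the learner $\mathbf P$ of Theorem 9, keeping its hypothesis in the memory. If that hypothesis has a point $g$, reset it to ? before processing any point $x$ or signal $x\star$ with $|x|>|g|$. Conjecture $X$ while the simulated hypothesis is ? or has mode *collect*. Otherwise conjecture $K_{g,1}$ in mode *yes* and $K_{g,0}$ in the other modes. With $\varepsilon$ as the index of $X$ and the convolution of $y$ and $e$ as that of $K_{y,e}$, this learner is automatic and satisfies the bound.

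A text for $X$ has no signals, so the conjecture on it is always $X$. On a text for $K_{y,e}$, the first word from $L_{y,e}$ is processed from the simulated hypothesis ?. No later reset occurs, and all shorter points are then treated as $\Box$. Thus $\mathbf P$ is run on a text for $L_{y,e}$, and the conjectures converge to the index of $K_{y,e}$.

(b) As $\mathbf Q$ **Ex**-learns $X$, the locking sequence theorem of Blum and Blum [2] gives $\tau\in\mathrm{seq}(X)$ such that all configurations $\mathbf Q(\tau\sigma)$ with $\sigma\in\mathrm{seq}(X)$ have the same hypothesis. Let $t>\|\tau\|$ with $N(t)\ge2^{20}$. Take $k$ and $Y$ from Proposition 11 and put $n=6tk^2$.

Let $S$ be the set of configurations $\mathbf Q(\tau\sigma)$ with $\sigma$ a finite sequence over $Y$. They differ only in their memories. So $\operatorname{card}S\le2^{C(f(n)+1)}$ for a constant $C$ independent of $t$.

If $\operatorname{card}S\le2^{2^k-2}$, Proposition 11 applies with $p=\mathbf Q(\tau)$ and gives $y,\sigma_0,\sigma_1$. Since $|y|\ge t>\|\tau\|$, we have $\mathrm{cnt}(\tau)\subseteq K_{y,0}$. For a text $T$ for $K_{y,0}$, the sequences $\tau\sigma_0T$ and $\tau\sigma_1T$ are texts for the different languages $K_{y,0}$ and $K_{y,1}$. The hypotheses on them have a common tail, which is impossible. Now (1) follows as in Theorem 12. ∎

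The binary coding and the choices of $R$ in Theorems 13 and 14 apply to $\mathcal K_R$ as well. Hence the superpolynomial lower bound and the strict polynomial hierarchy for automatic **Ex**-learning also hold when only the long-term memory is measured.

**Open Problem 18.** (a) *Is there an automatic class in **AutoEx** for which every learner needs configurations of size $2^{\Omega(n)}$?*

(b) *Can word-size memory replace hypothesis-size memory for **Ex**-learning if the hypotheses are exempt from the word-size bound?*

## 7. Conclusion

An automatic learner can be forced to accumulate a superpolynomial amount of information about words of a given length, even though it can record that information only slowly. This happens already for iterative learning of finite binary languages, and additional computing power does not remove the need for the space. Between word-size and unrestricted memory there is a strict hierarchy with a separate level for each polynomial degree. The precise worst-case growth remains undetermined: for arbitrary learners of automatically learnable automatic classes, it lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n)}$. The comparison of hypothesis-size memory with iterative learning [11, Open Problem 19(c)] is not addressed here.
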